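# How Fine Must the Grid Be? Finite-Difference Design of Boundary Output Feedback for an Unstable Heat Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many grid cells are needed before a linear time-invariant output feedback controller can stabilize both a parabolic PDE and its three-point finite-difference model. The plant is $w_t=w_{xx}+\lambda w$ on $[0,1]$, with $\lambda$ large and with flux actuation and temperature measurement at the same end. On a uniform grid of $m$ cells, the threshold for existence of a common stabilizing controller is $m\sim\lambda^{3/4}/\sqrt{24\pi}$. However, any such controller of order $n$ satisfies $m+n\ge e^{c\sqrt\lambda}$. Hence every design whose order is at most that of the model fails on the PDE unless the grid is exponentially fine. If stability must also survive one halving of the mesh, then, with no restriction on controller order, the least uniform grid has $\exp((\kappa+o(1))\sqrt\lambda)$ cells, where $\kappa=\frac{2\sqrt2}{\pi}\log(1+\sqrt2)$. For arbitrary non-uniform grids we prove $\log m\cdot\log(m+n)\ge c\sqrt\lambda$. By contrast, a state-feedback pole placement design succeeds with $O(\lambda)$ uniform cells.

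## I. Introduction

Controllers for Partial Differential Equations (PDEs) are often obtained by placing the equation on a grid and applying a finite-dimensional design method. Grids are also used to check the result by simulation. Both practices assume that stability on the grid and stability of the PDE go together once the grid is reasonably fine.

Consider the system
$$w_t=w_{xx}+\lambda w,\qquad w(0,t)=0,\qquad w_x(1,t)=u(t),\qquad v(t)=w(1,t),\tag{1}$$
with input $u$ and output $v$. It has about $\sqrt\lambda/\pi$ unstable modes. This is Example 1 of Gahlawat and Peet [1], who construct observer-based controllers by Sum-of-Squares (SOS) programming, without discretization. Their motivation is that the necessary order of a discretization is not known in advance. In [1, Sec. XIII-D] they compare their method with finite differences. They find the two roughly equivalent for stabilization, and attribute the drawbacks of finite differences to controllability and conditioning. We ask whether there is an obstruction that persists in exact arithmetic, for every design method, and how large it is.

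The existing theory gives sufficient conditions. Designs based on a convergent approximation work when its order is large enough [2], and this has recently been extended to unbounded inputs and outputs [3]. For modal approximations, a sufficient order can be computed by linear matrix inequalities [4] or by a small-gain test [5]. Such results do not say how large the order must be.

Robust control gives necessary conditions, but for a continuum of perturbations [6], [7]. A small robustness margin does not imply that one particular perturbation destabilizes the loop. Indeed, we will see that some controllers tolerate the error of a grid of polynomial size. The appropriate setting is simultaneous stabilization. For two plants this is decided on the real axis [8], although the controller order may have to be large [9]. For three plants it involves analytic functions that omit values [10]. We are not aware of earlier lower bounds on the grid that hold for all controllers and grow exponentially with the number of unstable modes.

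The goal of this paper is to prove such bounds. Sections III and IV set up the problem. Section V finds the threshold, of order $\lambda^{3/4}$, at which a controller can stabilize both (1) and its model on a uniform grid. Section VI shows that either the grid or the controller must nevertheless be exponentially large. Section VII finds the sharp exponent when a second uniform grid must also be stabilized. Section VIII gives a weaker, but still superpolynomial, bound for all non-uniform grids and for modal truncation. Section IX compares these results with state feedback and with the SOS approach.

## II. Notation

We write $\omega=\sqrt\lambda$, $\mu_j=(j-\frac12)\pi$ and $\mathbb C_+=\{\operatorname{Re}s>0\}$. The Laplace variable $s$ and the wave number $k$ are related by $k^2=\lambda-s$, and $y=\operatorname{Im}k$. Functions of $s$ are also regarded as even functions of $k$. The letters $c,C$ denote positive constants, which may change from line to line but do not depend on $\lambda$, the grid or the controller. Finally,
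$$\kappa=\frac{2\sqrt2}{\pi}\log(1+\sqrt2)\approx0.7935.$$

## III. Problem Statement

### A. The Plant and Its Models

The transfer function of (1) is
$$G_\infty=\frac{N_\infty}{D_\infty}=\sum_{j\ge1}\frac{2}{\mu_j^2-k^2},\qquad N_\infty=\frac{\sin k}{k},\qquad D_\infty=\cos k.\tag{2}$$
Given a grid $0=x_0<\dots<x_m=1$ with $h_i=x_i-x_{i-1}$, the finite-difference model has $w_0=0$, $v=w_m$ and
$$\begin{aligned}\dot w_i&=\frac{2}{h_i+h_{i+1}}\Big(\frac{w_{i+1}-w_i}{h_{i+1}}-\frac{w_i-w_{i-1}}{h_i}\Big)+\lambda w_i,\qquad 1\le i<m,\\ \dot w_m&=\frac2{h_m}\Big(u-\frac{w_m-w_{m-1}}{h_m}\Big)+\lambda w_m.\end{aligned}\tag{3}$$
The interior formula is the one in [1]. At the boundary, which [1] leaves unspecified, we use the usual ghost-point formula.

Put $z=s-\lambda$ and $(w_0,f_0)=(0,1)$, and define
$$\begin{bmatrix}w_i\\ f_i\end{bmatrix}=\begin{bmatrix}1+zh_i^2/2&h_i\\ zh_i(1+zh_i^2/4)&1+zh_i^2/2\end{bmatrix}\begin{bmatrix}w_{i-1}\\ f_{i-1}\end{bmatrix}.\tag{4}$$
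Then (3) has transfer function $G=N/D$, with $N=w_m$ and $D=f_m$. These polynomials equal $1$ at $s=\lambda$. They are coprime, because the matrices in (4) have determinant one, and $\deg D=m$.

The model (3) is self-adjoint for the trapezoidal inner product, and its input and output are adjoint to each other. It is therefore a *symmetric model of order $m$*, by which we mean that
$$G=\alpha_0+\sum_{j=1}^m\frac{\alpha_j}{b_j^2-k^2},\qquad \alpha_0\ge0,\quad\alpha_j>0,\quad 0<b_1<\dots<b_m,\quad\tfrac12\le G|_{k=0}\le2.\tag{5}$$
For any symmetric model we set $D=\prod_j(1-k^2/b_j^2)$ and $N=GD$.

A subscript $m$ refers to the uniform grid. For $|k|<2m$, (4) gives
$$D_m=\cos\theta_m,\quad N_m=\frac{\sin\theta_m}{k\gamma_m},\quad\theta_m=2m\arcsin\frac k{2m},\quad\gamma_m=\Big(1-\frac{k^2}{4m^2}\Big)^{1/2}.\tag{6}$$
In this case $\alpha_0=0$, $\alpha_j=2$ and $b_j=2m\sin(\mu_j/2m)$. We set $\theta_\infty=k$ and $\gamma_\infty=1$.

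### B. Controllers

A *controller* is a law $u=-(q/p)v$, where $p,q$ are analytic in $\mathbb C_+$ and real on the real axis. It *stabilizes* $G=N/D$ if
$$\chi=pD+qN$$
has no zeros in $\mathbb C_+$.

This is a deliberately weak requirement. Any compensator with a real meromorphic transfer function can be written in this way, with $p,q$ having no common zero. If the four closed-loop transfer functions $pD/\chi$, $pN/\chi$, $qD/\chi$, $qN/\chi$ are analytic, then $\chi$ has no zeros, because the numerators have no common zero.

A controller has *order $n$* if $p$ is a polynomial of degree $n$ and $q$ is a polynomial of degree at most $n$. Its closed loop with (1) is defined by a sectorial form on $H^1\times\mathbb R^n$, and so generates an analytic semigroup with compact resolvent. That closed loop is exponentially stable exactly when $\chi_\infty$ has no zeros in the closed right half-plane.

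We consider three problems.

1. *Existence.* For which $m$ does some controller stabilize both $G_\infty$ and $G_m$?
2. *Design.* For which $m$ can this be done with order at most $m$, as for an observer-based controller built on the model?
3. *Refinement.* For which $m$ can one controller stabilize $G_\infty$, $G_m$ and $G_{2m}$?

## IV. A Framework for Comparing Two Closed Loops

Suppose that one controller stabilizes $G_\infty$ and a symmetric model $G$. Then
$$U=\chi/\chi_\infty,\qquad F=\log\big(U/U|_{k=0}\big)$$
are analytic in $\mathbb C_+$. We take the branch with $F|_{k=0}=0$, which is real for real $s$. For finite-difference models $U|_{k=0}=1$. With $W=ND_\infty-N_\infty D$, we have
$$UD_\infty-D=qW/\chi_\infty.\tag{7}$$
Thus, at the zeros of $W$, the value of $U$ does not depend on the controller. Our approach is to show that meeting these interpolation conditions forces $F$ to be very large, and to compare this with upper bounds on $F$.

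For $k\ge0$, let $\phi(k)$ be the continuous argument of $D+iN$ with $\phi(0)\in(0,\pi/2)$. It is increasing, by (5). Define $\phi_\infty$ in the same way, so that $\phi_\infty(j\pi/2)=j\pi/2$ for $j\ge1$.

**Lemma 1.** *If a controller stabilizes $G_\infty$ and $G$, then $|\phi-\phi_\infty|<2\pi$ on $[0,\omega)$. If $G|_{k=0}=1$, then $|\phi-\phi_\infty|<\pi$ there.*

*Proof.* Let $\psi$ be a continuous argument of $p+iq$. Then $\chi$ is a positive multiple of $\cos(\phi-\psi)$. So each of $\phi-\psi$ and $\phi_\infty-\psi$ stays in one component of $\{\cos\ne0\}$. Hence $\phi-\phi_\infty$ stays in $l\pi+(-\pi,\pi)$ for one integer $l$. Evaluating at $k=0$ gives $|l|\le1$, and $l=0$ when $G|_{k=0}=1$. ∎

**Lemma 2.** *If $\omega\ge1$ and a controller of order $n$ stabilizes $G_\infty$ and a symmetric model of order $m$, then $|F|\le C(m+n+\omega)$ for $|k|\le\omega/2$.*

*Proof.* Let $|s-\lambda|\le\lambda/4$. Every zero $s_i$ of $\chi$ or $\chi_\infty$ satisfies $|s_i-\lambda|\ge\lambda$, and so $|s-s_i|\ge\frac34|s_i-\lambda|$. Since $\deg\chi\le m+n$, we get $|\chi'/\chi|\le C(m+n)/\lambda$.

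The function $\chi_\infty$ is entire in $s$, of order at most $1/2$, so $\chi_\infty'/\chi_\infty=\sum_i(s-s_i)^{-1}$. Also $k\chi_\infty=P_1(k)e^{ik}+P_2(k)e^{-ik}$ for polynomials $P_1,P_2$ of degree at most $2n+1$. By Tijdeman's theorem [11], a nonzero function of this form has at most $C(n+1+t)$ zeros in $|k|\le t$, whatever its coefficients. Therefore
$$|\chi_\infty'/\chi_\infty|\le C\int_\omega^\infty(n+1+t)\,t^{-3}\,dt\le C(n+\omega)/\lambda.$$
Integrating from $\lambda$ to $s$ completes the proof. ∎

## V. Existence of a Common Controller

Let $k_m$ be the first point at which $|\phi_m-\phi_\infty|=\pi$. It is finite, because $\phi_m$ is bounded and $\phi_\infty$ is not.

**Theorem 1.** *If $\omega>k_m$, no controller stabilizes both $G_\infty$ and $G_m$. If $\omega<k_m$, a controller of finite order exponentially stabilizes both. Moreover,*
$$k_m=(24\pi m^2)^{1/3}+O(1).$$

*Proof.* The first statement is Lemma 1.

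For the second, we follow [8]. Let $\mathcal A$ be the real algebra of functions that are analytic in $\mathbb C_+$, continuous on $\overline{\mathbb C_+}\cup\{\infty\}$ and real on the real axis. Wick's theorem [12] states the following. If $a,b\in\mathcal A$ have no common zero, and $a$ has constant sign on the zeros of $b$ in $[0,\infty]$, then $a+Qb$ is invertible for some $Q\in\mathcal A$.

For $j\in\{m,\infty\}$, let $\hat D_j$ be the product of $(s-s_i)/(s+1)$ over the poles $s_i\ge0$ of $G_j$, and let $\hat N_j=\hat D_jG_j$. These functions lie in $\mathcal A$ and have no common zero. The pair $(\hat D_j,\hat N_j)$ is a positive multiple of $(D_j,N_j)$ on $[0,\infty)$, and equals $(1,0)$ at infinity. Choose $p_0,q_0\in\mathcal A$ with $p_0\hat D_\infty+q_0\hat N_\infty=1$, and put
$$a=p_0\hat D_m+q_0\hat N_m,\qquad b=\hat D_\infty\hat N_m-\hat N_\infty\hat D_m.$$
At a zero of $b$ we have $(\hat D_m,\hat N_m)=a\,(\hat D_\infty,\hat N_\infty)$, so $a\ne0$. If that zero lies in $[0,\lambda]$, then $a>0$ because $\omega<k_m$. If it lies in $[\lambda,\infty]$, then $a>0$ because both $\hat D_j$ are positive there.

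Take $Q$ from Wick's theorem, and set $p=p_0-Q\hat N_\infty$ and $q=q_0+Q\hat D_\infty$. Both functions $p\hat D_j+q\hat N_j$ are invertible, and $p(\infty)=1$. Invertibility persists under uniform approximation of $p,q$ by rational elements of $\mathcal A$. Clearing denominators gives the required controller.

Finally, $k_m$ is the first point at which $(\cos\theta_m,\gamma_m^{-1}\sin\theta_m)$ is a negative multiple of $(\cos k,\sin k)$. For large $m$ and $0<k\le5m^{2/3}$, the continuous angle between these vectors is
$$\theta_m-k+O(k^2/m^2)=\frac{k^3+O(k^2)}{24m^2}.$$
This gives the asymptotic formula. ∎

The quantity $k^3/24m^2$ is the familiar phase error behind the pollution effect for the Helmholtz equation [13].

## VI. The Order of a Common Controller

We first compute $W$. For $m<m'\le\infty$, put
$$W_{mm'}=N_mD_{m'}-N_{m'}D_m,\qquad g=m^{-2}-m'^{-2},$$
$$\sigma=\theta_m+\theta_{m'},\qquad\delta=\theta_m-\theta_{m'},\qquad\beta=\frac{\gamma_{m'}+\gamma_m}{\gamma_{m'}-\gamma_m}\sin\delta.$$
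Fix a small absolute constant $\epsilon_0>0$, and suppose that
$$1\le|k|^3\le\epsilon_0m^2.\tag{8}$$
Then (6) and the power series of $\arcsin$ give
$$W_{mm'}=\frac{\gamma_{m'}-\gamma_m}{2k\gamma_m\gamma_{m'}}(\sin\sigma+\beta)=\frac{gk}{16}(1+O(\epsilon_0))(\sin\sigma+\beta),\tag{9}$$
$$\sigma=2k+O(\epsilon_0),\qquad\delta=\frac{gk^3}{24}(1+O(\epsilon_0)),\qquad\beta=\frac{2k}3(1+O(\epsilon_0)).\tag{10}$$

If a controller stabilizes $G_\infty$ and $G_m$, then $\omega^3\le Cm^2$ by Theorem 1. We may therefore fix an absolute constant $\epsilon_1\le1/10$ such that (8) holds for $1\le|k|\le3\epsilon_1\omega$.

The interpolation conditions determine $F$ only modulo $2\pi i$. The next lemma removes this ambiguity by following the zeros of $W$ once around the origin.

**Lemma 3.** *There is $c_1>0$ such that the following holds for large $\lambda$. Suppose that a controller stabilizes $G_\infty$ and $G_m$, and that $|F|\le e^{c_1\omega}$ for $|k|\le\epsilon_1\omega$. Then $m\ge e^{c_1\omega}$, and $|F|\le e^{-c_1\omega}$ for $|k|\le\epsilon_1\omega/3$.*

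*Proof.* Take $m'=\infty$ and $J=\epsilon_1\omega/3\pi$. Write $k=\pi Je^\tau$, with $\tau$ in the rectangle
$$\mathcal R=\{|\operatorname{Re}\tau|<1,\ |\operatorname{Im}\tau|<3\pi\}.$$
On the corresponding annulus in the $k$-plane, define
$$X=-i\beta\big(1+\sqrt{1-\beta^{-2}}\big),\qquad\Psi=i\delta+\log\frac{X+e^{-i\delta}}{X+e^{i\delta}},$$
using principal branches. Both functions are single-valued and analytic, and
$$X-X^{-1}=-2i\beta,\qquad X=-\tfrac{4i}3k\,(1+O(\epsilon_0)),\qquad\Psi=i\delta\,(1+O(1/\omega)).$$
In particular, $X$ has winding number one. Choose a branch of $\log X$ on $\mathcal R$ of size $O(\log\omega)$, and set
$$t=\frac{\sigma+i\log X}{2\pi},\qquad H=\frac{F-\Psi}{2\pi i}.$$
Then $t=Je^\tau+O(\log\omega)$ and $t(\tau+2\pi i)=t(\tau)-1$, while $H$ is $2\pi i$-periodic.

Suppose that $t(\tau)$ is an integer. Then $e^{i\sigma}=X$, so $\sin\sigma=-\beta$ and $W_{m\infty}=0$. Since $\theta_m=(\sigma+\delta)/2$ and $k=(\sigma-\delta)/2$, Equation (7) gives
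$$e^F=\frac{\cos\theta_m}{\cos k}=\frac{Xe^{i\delta}+1}{X+e^{i\delta}}=e^\Psi.$$
Here $\cos k\ne0$ because $X+e^{i\delta}\ne0$. So $H(\tau)$ is an integer.

Let $a_0$ be the constant of Lemma 5 in the Appendix, and define $c_1$ by $c_1\omega=a_0J/2$. That lemma gives an integer $H_0$ with $|H-H_0|\le e^{-a_0J}$ on the circle $|k|=\pi J$.

At $k=\pi J$, both $F$ and $\delta$ are real, and so $2\pi\operatorname{Re}H=-\delta(1+O(1/\omega))$. Since $\delta=O(\epsilon_0)$, this forces $H_0=0$, and then $\delta(\pi J)\le Ce^{-a_0J}$. By (10), it follows that $m^2\ge e^{a_0J}$, and that $|\Psi|\le Ce^{-a_0J}$ on the whole circle. The same bound then holds for $F$ on the circle, and inside it by the maximum principle. ∎

**Theorem 2.** *There is $c>0$ such that, for large $\lambda$, every controller of order $n$ that stabilizes both $G_\infty$ and $G_m$ satisfies*
$$m+n\ge e^{c\sqrt\lambda}.$$

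*Proof.* If $m+n<e^{c_1\omega/2}$, then Lemma 2 verifies the hypothesis of Lemma 3. Hence $m\ge e^{c_1\omega}$, a contradiction. ∎

Thus, if $m<\frac12e^{c\sqrt\lambda}$, every controller of order at most $m$ that stabilizes the uniform model leaves the PDE with an eigenvalue in $\mathbb C_+$. This includes all stabilizing observer-based pole placement and LQG designs on that model.

## VII. Stability Under Mesh Refinement

### A. A Lower Bound for Controllers of Any Order

A third plant bounds $F$ without any reference to the order. We use the disc variable
$$\zeta=\frac{\lambda-s}{\lambda+s}=\frac{k^2}{2\lambda-k^2}.$$
For $0<r<1$, the set $\Gamma_r=\{k:|\zeta|=r\}$ is a smooth closed curve on which
$$\frac{2\lambda r}{1+r}\le|k|^2\le\frac{2\lambda r}{1-r}.$$
It meets the real axis, orthogonally, at $\pm R$, where $R=\omega\sqrt{2r/(1+r)}$. Call $r$ *admissible* if $R\in\pi/4+\pi\mathbb Z$. Any fixed radius can be made admissible by decreasing it by $O(1/\omega)$. In this subsection, constants may depend on a compact subset of $(0,1)$ that contains the radii used.

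**Lemma 4.** *Suppose that a controller stabilizes $G_\infty$, $G_m$ and $G_{m'}$, with $m<m'<\infty$. Let $r$ be admissible, and let (8) hold within distance $\omega^{1/3}$ of $\Gamma_r$. Then, for large $\lambda$, on $\Gamma_r$ we have*
$$|W_{m\infty}|\ge c\,m^{-2}e^{2|y|},\qquad|\operatorname{Re}F|\le e^{C\omega^{2/3}}\log m',$$
*where $F=\log(\chi_m/\chi_\infty)$.*

*Proof.* For $k_0\in\Gamma_r$, let $\rho(k_0)=\omega^{1/3}$ if $|\operatorname{Im}k_0|\ge2\omega^{1/3}$, and let $\rho(k_0)=1/10$ otherwise. We claim that on the disc $|k-k_0|<\rho(k_0)$, each of $W_{m\infty}$, $W_{m'\infty}$, $W_{mm'}$ satisfies, with its own value of $g$,
$$c\,g\,e^{2|y|}\le|W|\le C\omega^2g\,e^{2|y|}.\tag{11}$$
The upper bound follows from (9) and (10). On the large discs, $|\sin\sigma|\ge ce^{2|y|}$ dominates $|\beta|$, which gives the lower bound.

On a small disc we may assume, by evenness, that $\operatorname{Re}k_0=R+O(\omega^{-1/3})$. Then $\operatorname{Re}\sigma$ is within $1/4$ of $\pi/2+2\pi\mathbb Z$. Hence $\operatorname{Re}\sin\sigma\ge ce^{2|y|}$, and also $\operatorname{Re}\beta>0$. This proves (11).

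The three vectors $(D_j,N_j)$ are linearly dependent, which gives
$$W_{m'\infty}\chi_m-W_{m\infty}\chi_{m'}+W_{mm'}\chi_\infty=0.$$
Therefore $Z=-UW_{m'\infty}/W_{mm'}$ is analytic and omits the values $0$ and $1$ on each of our discs. For such a function, Landau's theorem in the form [14] states that
$$\rho(k_0)\,|Z'(k_0)/Z(k_0)|\le2\big(A+\big|\log|Z(k_0)|\big|\big),$$
where $A$ is an absolute constant. Thus $\log(A+|\log|Z||)$ varies along $\Gamma_r$ by at most
$$2\int_{\Gamma_r}\frac{|dk|}{\rho(k)}\le C\omega^{2/3}.$$
Each value of $g$ lies in $[m'^{-3},1]$, and $\omega\le Cm'$. So (11) gives $|\log|Z/U||\le C\log m'$ on $\Gamma_r$. Finally, $\operatorname{Re}F=\log|U|$ has mean zero on $|\zeta|=r$, and hence vanishes somewhere on $\Gamma_r$. Starting from that point gives the result. ∎

**Theorem 3.** *For every $\epsilon>0$ there is $a>0$ such that the following holds for large $\lambda$. If a controller, of finite or infinite order, stabilizes $G_\infty$, $G_m$ and $G_{m'}$ with $m<m'<\infty$, then*
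$$m>e^{(\kappa-\epsilon)\sqrt\lambda}\qquad\text{or}\qquad m'>\exp\big(e^{a\sqrt\lambda}\big).$$

*Proof.* Fix $\epsilon_1^2<r_1<r_2<1$. Suppose that $\log m'\le e^{a\omega}$, where $a\le c_1/2$ will be chosen below.

Apply Lemma 4 with an admissible radius near $2\epsilon_1^2$, for which (8) holds by the choice of $\epsilon_1$. The Borel–Carathéodory inequality gives $|F|\le e^{2a\omega}$ for $|\zeta|\le\epsilon_1^2$, and hence for $|k|\le\epsilon_1\omega$. By Lemma 3, $m\ge e^{c_1\omega}$, and $|F|\le e^{-c_1\omega}$ for $|\zeta|\le\epsilon_1^2/20$.

Since $m$ is exponentially large, Lemma 4 now applies near every fixed radius. In the same way, it gives $|F|\le e^{2a\omega}$ for $|\zeta|\le r_2$. If $a$ is small enough in terms of $r_1$ and $r_2$, the three-circles theorem yields $|F|\le1$ for $|\zeta|\le r_1$.

Take an admissible radius $r\le r_1$ with $r=r_1-O(1/\omega)$. By (7), the function
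$$T=\frac{qN_\infty}{\chi_\infty}=\frac{N_\infty(UD_\infty-D_m)}{W_{m\infty}}$$
satisfies $|T|\le Cm^2$ on $\Gamma_r$. It is analytic for $|\zeta|<1$. Let $\zeta_j$ correspond to $k=j\pi/2$, for $1\le j<2R/\pi$. Then $T(\zeta_j)=1$ for odd $j$, and $T(\zeta_j)=0$ for even $j$. Put
$$B(\zeta)=\prod_j\frac{r(\zeta-\zeta_j)}{r^2-\zeta_j\zeta}.$$
We have $|B|=1$ on $|\zeta|=r$, and the numbers $B'(\zeta_j)$ alternate in sign. So all nonzero residues of $T/B$ have the same sign. Integrating over $|\zeta|=r$ gives
$$Cm^2\ge\frac1{|B'(\zeta_1)|}\ge c\prod_{j\ge2}\frac r{\zeta_j}.$$
The logarithm of the product is a Riemann sum, and so
$$\log m\ge\frac\omega\pi\Big(\int_0^1\log^+\frac{r_1(2-t^2)}{t^2}\,dt-o(1)\Big).$$
As $r_1\to1$, the integral tends to $2\sqrt2\log(1+\sqrt2)=\pi\kappa$. Choosing $r_1$ close enough to $1$ completes the proof. ∎

### B. A Matching Design

The construction uses additive robust stabilization, as in [6].

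**Theorem 4.** *For every $\epsilon>0$ and large $\lambda$, there is a controller of order at most $C\lambda$ that exponentially stabilizes $G_\infty$ and every $G_m$ with $m\ge e^{(\kappa+\epsilon)\sqrt\lambda}$.*

*Proof.* If $(p,q)$ works for $\lambda'\ge\lambda$, then its translate by $s\mapsto s+\lambda'-\lambda$ works for $\lambda$. We may therefore assume that $\omega=\pi\ell$ for an integer $\ell$. The unstable poles of $G_\infty$ are then $s_j=\lambda-\mu_j^2\ge c\omega$, for $j\le\ell$.

*Step 1: interpolation.* Put
$$B(s)=\prod_{j\le\ell}\frac{s-s_j}{s+s_j},\qquad Y(s)=\sum_{j\le\ell}\frac{B(s)^2}{2B'(s_j)^2(s-s_j)}.$$
Then $Y$ is stable and strictly proper, with $Y(s_j)=0$ and $Y'(s_j)=1/2$. We have
$$\frac1{|B'(s_j)|}=2s_j\prod_{i\ne j}\frac{s_i+s_j}{|s_i-s_j|}.$$
Comparing sums of piecewise monotone functions with integrals gives
$$\log\frac1{|B'(s_j)|}=\frac\omega\pi I\Big(\frac{\mu_j}\omega\Big)+O(\log\omega),\qquad I(x)=\int_0^1\log\frac{2-x^2-t^2}{|x^2-t^2|}\,dt.$$
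Now $I(x)=\varphi(\sqrt{2-x^2})-\varphi(x)$, where $\varphi(a)=(1+a)\log(1+a)+(1-a)\log|1-a|$ is increasing. Hence $I(x)\le I(0)=\pi\kappa$. On the imaginary axis we have $|s-s_j|\ge c|s-\lambda|/\omega$, and therefore
$$|Y(s)|\le e^{(2\kappa+o(1))\omega}/|s-\lambda|.\tag{12}$$

*Step 2: the discretization error.* Let $m\ge\omega^2$, let $s$ be imaginary, and put $z=s-\lambda$. Since $G_m=1$ at $z=0$,
$$G_m=1-2z\sum_{j\le m}\frac1{b_j^2(z+b_j^2)}.$$
The same formula holds for $G_\infty$, with $\mu_j$ in place of $b_j$ and all $j\ge1$. For $j\le m$ we have $b_j\ge2\mu_j/\pi$ and $0\le\mu_j^2-b_j^2\le\mu_j^4/12m^2$.

Every $t\in[b_j^2,\mu_j^2]$ satisfies $|\sqrt t-\omega|\ge1$. In particular, $G_m$ has exactly $\ell$ unstable poles and none on the imaginary axis. Also $|z+t|\ge ct/\omega$, so the derivative of $1/(t(z+t))$ in $t$ is at most $C\omega^2/t^3$ in modulus. Summing over $j\le m$, and bounding the terms $j>m$ directly, gives
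$$|G_m-G_\infty|\le C\omega^2|s-\lambda|/m^2.\tag{13}$$

*Step 3: a rational approximation.* The stable part of $G_\infty$ is $\sum_{j>\ell}2/(s+a_j)$, where $a_j=\mu_j^2-\lambda\ge1$ and $\sum_j1/a_j\le C$. Discard the terms with $a_j\ge e^{6\omega}$, and group the others into $O(\omega)$ dyadic ranges $[A/2,A)$. In each range, truncate the expansion
$$\frac1{s+a_j}=\sum_{l\ge0}\frac{(A-a_j)^l}{(s+A)^{l+1}}$$
after $\lceil5\omega\rceil$ terms. The ratio of this series is at most $1/2$ in modulus on the imaginary axis. Adding back the unstable part, we obtain a strictly proper rational function $\tilde G$ of degree $O(\omega^2)$. It satisfies $|\tilde G-G_\infty|\le Ce^{-3\omega}$ on that axis.

*Step 4: the controller.* Since $\tilde G$ has residue $2$ at $s_j$, we have $(\tilde GY)(s_j)=1$. So
$$p=(1-\tilde GY)/B,\qquad q=Y/B$$
are stable rational functions of degree $O(\lambda)$, with $p(\infty)=1$. Let $G$ be any of the plants in the statement, and let $B_G$ be the Blaschke product of its $\ell$ unstable poles. Then
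$$B_G\,(p+qG)=\frac{B_G}B\big(1+Y(G-\tilde G)\big).$$
By (12), (13) and $2\kappa<3$, we have $|Y(G-\tilde G)|<1/2$ on the imaginary axis. The right side therefore has no zeros on that axis and has winding number zero. The left side is analytic in $\mathbb C_+$ and continuous at infinity, so it has no zeros in the closed half-plane. Clearing denominators gives the controller. ∎

Theorems 2–4 answer Problems 2 and 3.

**Corollary 1.** *Let $m_{\rm des}$ be the least $m$ for which a controller of order at most $m$ stabilizes $G_\infty$ and $G_m$. Let $m_{\rm ref}$ be the least $m$ for which some controller stabilizes $G_\infty$, $G_m$ and $G_{2m}$. As $\lambda\to\infty$,*
$$c\le\frac{\log m_{\rm des}}{\sqrt\lambda}\le\kappa+o(1),\qquad\frac{\log m_{\rm ref}}{\sqrt\lambda}\to\kappa.$$

The growth rate of $m_{\rm ref}$ is thus a factor $(1+\sqrt2)^{2\sqrt2}\approx12.1$ per unstable mode.

## VIII. Non-Uniform Grids and Other Models

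On a general grid we have no formula for the zeros of $W$. The next argument uses only the error of the model at one point.

**Theorem 5.** *Let $G$ be a symmetric model of order $m$, and suppose that*
$$\eta=\min\{1,\ |G-G_\infty|_{s=2\lambda}\}>0.$$
*For large $\lambda$, every controller of order $n$ that stabilizes $G_\infty$ and $G$ satisfies*
$$\log(m+n)\cdot\log(\omega/\eta)\ge c\,\omega.$$

*Proof.* By Lemma 1, if $1\le j<2\omega/\pi-4$, then $\phi$ takes the value $j\pi/2$ within distance $2\pi$ of $j\pi/2$. These points are the poles of $G$ for odd $j$, and its zeros for even $j$. In particular, $m\ge c\omega$. Put $\ell(y)=\log\omega+\log^+(1/|y|)$.

*Step 1: removing the unstable poles.* Let
$$E=\prod_{\mu_j<\omega-2\pi}\frac{k^2-b_j^2}{k^2-\mu_j^2},\qquad\Xi=\frac D{D_\infty E}.$$
A factor $(k\mp b_j)/(k\mp\mu_j)$ with $|k\mp\mu_j|\ge4\pi$ contributes at most $4\pi/|k\mp\mu_j|$ to $|\log|E||$. There are boundedly many other factors, and each contributes at most $C+\log^+(1/|y|)$. Hence $|\log|E||\le C\ell(y)$.

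The zeros and poles of $\Xi$ lie in $|k|>\omega-5\pi$. Its product expansion gives $|\log(\Xi/\Xi|_{k=0})|\le C(m+\omega)$ for $|k|\le\omega/2$. On that disc, choose an analytic function $\Phi$, real on the real axis, with
$$\operatorname{Re}\Phi=\log|U/\Xi|+c_0.$$
Here $c_0\in\{0,2\}$ is chosen so that $|\Phi(0)|\ge1$. By Lemma 2, $|\Phi|\le e^\nu|\Phi(0)|$ with $\nu=C\log(m+n)$.

Lemma 6 in the Appendix now gives a radius $L=c\omega/\nu\le\omega/16$ and a set $\mathcal X\subset[-\omega/16,\omega/16]$ of measure at least $\omega/16$. For each $x\in\mathcal X$, the function $\operatorname{Re}\Phi$ has constant sign on the disc $|k-x|\le L$. We may assume that $L$ exceeds a large absolute constant, since otherwise the theorem is immediate.

*Step 2: one of two closed-loop functions is bounded.* Put
$$\Delta=G-G_\infty,\qquad V=\frac U{\Xi E}=\frac{p+qG}{p+qG_\infty}.$$
Direct calculation gives
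$$T_\infty:=\frac{qN_\infty}{\chi_\infty}=\frac{G_\infty(V-1)}\Delta,\qquad T:=\frac{qN}\chi=\frac{G(1-V^{-1})}\Delta.$$
Since $|b^2-k^2|\ge y^2$ for real $b$, (2) and (5) give $|G_\infty|\le2|k|^2/y^2$ and $|G|\le4|k|^2/y^2$. Also $|\log|V|-\operatorname{Re}\Phi|\le C\ell(y)$.

For $x\in\mathcal X$, let $T_x=T_\infty$ if $\operatorname{Re}\Phi<0$ on its disc, and let $T_x=T$ otherwise. On that disc,
$$\log^+|T_x|\le C\ell(y)+\log^+(1/|\Delta|).\tag{14}$$

*Step 3: both functions are large.* Each of $T$ and $T_\infty$ is analytic, equals $1$ at the poles of its plant, and vanishes at the zeros of its plant. So $T_x=1$ at a point within bounded distance of $x$, and $T_x$ has at least $L/4$ zeros within distance $L/2$ of $x$. The Poisson–Jensen formula at that point gives
$$\int_0^{2\pi}\log^+|T_x(x+Le^{i\vartheta})|\,d\vartheta\ge cL.\tag{15}$$

*Step 4: the model error is not small on average.* Fix $0<y_0\le\omega/16$. The function $y_0^2\Delta/6k^2$ is analytic on $\operatorname{Im}k\ge y_0$, and its modulus there is at most $\min\{1,|\Delta|\}$. At $k=i\omega$, its modulus is at least $y_0^2\eta/6\omega^2$. The Poisson kernel of this half-plane at $i\omega$ is at least $c/\omega$ on $|\operatorname{Re}k|\le\omega$. By subharmonicity,
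$$\frac1\omega\int_{-\omega}^\omega\log^+\frac1{|\Delta(x\pm iy_0)|}\,dx\le C\big(\ell(y_0)+\log(1/\eta)\big).$$

Insert (14) into (15), average over $x\in\mathcal X$, and apply this estimate with $y_0=L|\sin\vartheta|$. The result is $L\le C\log(\omega/\eta)$, which proves the theorem. ∎

**Corollary 2.** *Let $G$ be the model (3) on any grid of $m$ cells, or the sum of the first $m$ terms of (2). For large $\lambda$, every controller of order $n$ that stabilizes $G_\infty$ and $G$ satisfies*
$$\log m\cdot\log(m+n)\ge c\sqrt\lambda.$$
*In particular, $n\le m$ implies $m\ge\exp(c\lambda^{1/4})$.*

*Proof.* We know that $m\ge c\omega$, and we may assume that $m<e^{\omega/2}$. It suffices to show that $\eta\ge cm^{-4}$. For modal truncation this follows from the first omitted term.

For (3), put $s=2\lambda$ and $\varrho_i=(f_i-\omega w_i)/(f_i+\omega w_i)$. Then $\varrho_0=1$, and with $t=\omega h_i$, Equation (4) becomes
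$$\varrho_i=\frac{(1-t+t^2/2)\varrho_{i-1}+t^3(1-\varrho_{i-1})/8}{1+t+t^2/2+t^3(1-\varrho_{i-1})/8}\in(0,1].$$
The denominator is at most $e^t$, and $1-t+t^2/2\ge e^{-t}$. So $\varrho_i\ge e^{-2t}\varrho_{i-1}$. The right side is monotone in $\varrho_{i-1}$, and its values at $0$ and $1$ show that $\varrho_i\ge c\min\{1,t\}^3$.

The cells whose right endpoints lie in $(1-1/\omega,1]$ have total length at least $1/\omega$. One of them therefore has $t\ge1/m$, and the later cells have values of $t$ that sum to less than $1$. Hence $\varrho_m\ge cm^{-3}$.

At $s=2\lambda$ we have $\omega G=(1-\varrho_m)/(1+\varrho_m)$. The value of $\omega G_\infty$ is the same expression with $e^{-2\omega}\le m^{-4}$ in place of $\varrho_m$. Thus $\eta\ge c/(\omega m^3)\ge cm^{-4}$. ∎

## IX. Comparison With Other Designs

### A. State Feedback

The pole placement example in [1] concerns state feedback. In that setting there is no exponential obstruction.

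On the uniform grid, write $D_m=\mathcal D(z)=\prod_j(1+z/b_j^2)$. The polynomials $w_i(z)$ in (4) have degree $i-1$. So there are unique gains $K_i$ with
$$\mathcal D(z)+\sum_{i=1}^mK_iw_i(z)=\mathcal D(z+2\lambda).$$
The law $u=-\sum_iK_iw_i$ moves every eigenvalue of the model to the left by $2\lambda$.

**Proposition 1.** *There is $C$ such that, if $\lambda\ge1$ and $m\ge C\lambda$, the law $u=-\sum_iK_iw(x_i,t)$ exponentially stabilizes (1).*

*Proof.* The closed loop is again defined by a sectorial form, so it suffices to exclude eigenvalues with $\operatorname{Re}s\ge0$. Write $z=s-\lambda=m^2\xi^2$ with $\operatorname{Re}\xi\ge0$, and put
$$\tilde z=2m^2(\cosh\xi-1),\qquad\varsigma=\frac{\sinh\xi}\xi,\qquad z_j=\tilde z+b_j^2.$$
The solution $\sinh(m\xi x)/m\xi$ takes the value $\varsigma\,w_i(\tilde z)$ at $x_i$, and $\cosh m\xi=\mathcal D(\tilde z)$. The characteristic function of the closed loop is therefore
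$$(1-\varsigma)\mathcal D(\tilde z)+\varsigma\,\mathcal D(\tilde z+2\lambda).\tag{16}$$

First let $|\xi|\le1$. Then $|1-\varsigma|<|\varsigma|/4$ and $|\tilde z-z|\le|z|^2/10m^2$. We have
$$|z_j+2\lambda|^2=|z_j|^2+4\lambda(\operatorname{Re}z_j+\lambda),\qquad\operatorname{Re}z_j+\lambda\ge-|z|^2/10m^2.$$
If $\operatorname{Re}z_j+\lambda<0$, then $|z_j|\ge|z|/4$. This is clear for $|z|\le4\lambda$. For $|z|>4\lambda$, it follows from $\operatorname{Re}\tilde z\ge-0.35|z|$ and $|\tilde z|\ge0.9|z|$. In all cases, then, $z_j+2\lambda\ne0$ and
$$|z_j+2\lambda|^2\ge(1-7\lambda/m^2)|z_j|^2.$$
Taking the product shows that $\mathcal D(\tilde z+2\lambda)$ is nonzero and has modulus at least $|\mathcal D(\tilde z)|/2$. So (16) is nonzero.

Now let $|\xi|\ge1$. Then $\operatorname{Re}\xi\ge1/2$, because $\operatorname{Re}\xi^2\ge-\lambda/m^2$. Hence
$$|z_j|=2m^2|\cosh\xi-\cos(\mu_j/m)|\ge cm^2e^{\operatorname{Re}\xi}.$$
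Since $|\varsigma|\le e^{\operatorname{Re}\xi}$, the expression (16) equals $\mathcal D(\tilde z)(1+O(\lambda/m))$, which is nonzero. ∎

### B. Sum-of-Squares and Other Direct Designs

Theorems 1 and 3 apply to infinite-dimensional linear time-invariant compensators, including those of [1]. Suppose that such a compensator stabilizes (1) and is connected, without approximation, to the models $G_m$ and $G_{2m}$. If $\lambda$ is large and $m\le e^{(\kappa-\epsilon)\sqrt\lambda}$, then at least one of these two closed loops is unstable.

If instead the observer is discretized on the same uniform grid as the plant, it becomes a controller of order $m$. When the resulting simulation is stable and $m<\frac12e^{c\sqrt\lambda}$, Theorem 2 shows that this discretized controller does not stabilize the PDE. A certificate for the exact compensator therefore does not carry over to such an implementation.

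### C. Higher-Accuracy Reduction

The obstruction comes from the algebraic accuracy of the scheme, and not from finite dimensionality. The controller of Theorem 4 has order $O(\lambda)$, and is built on an exponentially accurate rational model. Theorem 5 shows that high accuracy is necessary. If a symmetric model and a common stabilizing controller both have order polynomial in $\lambda$, then $\eta\le\exp(-c\sqrt\lambda/\log\lambda)$.

## X. Conclusion and Future Work

For the collocated plant (1) and uniform grids, a controller that stabilizes both the PDE and its model exists once $m$ is of order $\lambda^{3/4}$. Requiring order at most $m$, or stability after one refinement, raises the grid size to $e^{\Theta(\sqrt\lambda)}$. In the second case the exponent is exactly $\kappa\sqrt\lambda$ to leading order.

The bounds are asymptotic, and we have not computed the values of $\lambda$ at which they take effect. We have not determined the sharp constant for $m_{\rm des}$. For non-uniform grids and controllers of order at most $m$, we do not know whether the exponent $\lambda^{1/4}$ can be raised to $\lambda^{1/2}$. Other sensor locations and time-varying controllers are not covered.

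## Appendix

The first lemma uses the finite-difference method familiar from Pólya's theorem on integer-valued entire functions.

**Lemma 5.** *There is an absolute constant $a_0>0$ such that the following holds for large $J$. Let $t$ and $H$ be analytic on $\mathcal R=\{|\operatorname{Re}\tau|<1,\ |\operatorname{Im}\tau|<3\pi\}$, with*
$$|t-Je^\tau|\le\sqrt J,\qquad|H|\le e^{a_0J}.$$
*Suppose that $t(\tau+2\pi i)=t(\tau)-1$ and $H(\tau+2\pi i)=H(\tau)$ where defined, and that $H$ is an integer whenever $t$ is an integer. Then there is an integer $H_0$ with $|H-H_0|\le e^{-a_0J}$ on the segment $[0,2\pi i]$.*

*Proof.* By Rouché's theorem, $t$ has an analytic inverse $\tau(\cdot)$ on the disc with center $J$ and radius $J/2$, with values in $|\tau|<0.9$. Put $h=H\circ\tau$, and let $\mathcal I$ be the set of integers in $[3J/4,5J/4]$. Then $h$ is integer-valued on $\mathcal I$.

An $l$-th forward difference is an average of the $l$-th derivative. By Cauchy's estimate, the $l$-th differences of $h$ on $\mathcal I$ are at most $e^{a_0J}l!\,(4/J)^l$ in modulus. For $a_0\le1/20$ and $l_0=\lceil a_0J\rceil$, the $l_0$-th differences are integers of modulus less than $1$, so they vanish. Thus $h$ agrees on $\mathcal I$ with a polynomial $P$ of degree less than $l_0$.

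Since $|t|\le3J$ on $\mathcal R$, Newton's interpolation formula gives
$$|P\circ t|\le e^{a_0J}\sum_{l<l_0}l!\,(4/J)^l\,\frac{(5J)^l}{l!}\le20\,e^{4a_0J}.$$
The function $H-P\circ t$ has at least $J/2-1$ distinct zeros in the compact set
$$\mathcal R'=\{|\operatorname{Re}\tau|\le0.9,\ |\operatorname{Im}\tau|\le2\pi+1\}.$$
Map $\mathcal R$ conformally onto the unit disc and divide by the corresponding Blaschke product. On $\mathcal R'$ this gives
$$|H-P\circ t|\le21\,e^{4a_0J}\vartheta^{J/2-1},$$
with an absolute constant $\vartheta<1$. For small $a_0$, the right side is at most $e^{-a_0J}$.

Evaluating at $\tau(j)+2\pi i$, for $j\in\mathcal I$, gives $|P(j)-P(j-1)|<1$. So $P$ takes a single integer value on $\mathcal I$. As $\mathcal I$ has more than $l_0$ points, $P$ is constant. ∎

**Lemma 6.** *Let $\Phi$ be analytic on $|k|\le\omega/2$ and real on the real axis. Suppose that $\Phi(0)\ne0$ and $|\Phi|\le e^\nu|\Phi(0)|$, where $\nu\ge1$. Let $L=c\omega/\nu$, with $c$ a small absolute constant. Then the set of $x\in[-\omega/16,\omega/16]$ for which $\operatorname{Re}\Phi\ne0$ on $|k-x|\le L$ has measure at least $\omega/16$.*

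*Proof.* Let $z_1,\dots,z_l$ be the zeros of $\Phi$ in $|k|\le\omega/4$. Jensen's formula gives $l\le C\nu$. By Landau's lemma [15, Sec. 3.9],
$$\frac{\Phi'}\Phi=S(k)+O(\nu/\omega)\quad\text{for }|k|\le\omega/8,\qquad S(k)=\sum_j\frac1{k-z_j}.$$
For arbitrary complex $z_j$, the set of real $x$ with $|S(x)|>t$ has measure at most $Cl/t$ [16, Sec. 5.6]. Also,
$$\int_{\mathbb R}\sum_j\min\{1,L^2/|x-z_j|^2\}\,dx\le4lL.$$
So, outside a set of measure at most $C\nu L\le\omega/16$, we have
$$L|S(x)|\le\tfrac1{10},\qquad\sum_j\min\{1,L^2/|x-z_j|^2\}\le\tfrac1{10}.$$
For such $x$, every zero satisfies $|x-z_j|\ge3L$. For $|k-x|\le L$, it follows that $L|S(k)-S(x)|\le3/20$, and hence that $L|\Phi'/\Phi|<1$. Thus $|\arg(\Phi(k)/\Phi(x))|<1$. Since $\Phi(x)$ is real, $\operatorname{Re}\Phi(k)\ne0$. ∎

## References

[1] A. Gahlawat and M. M. Peet, "A convex sum-of-squares approach to analysis, state feedback and output feedback control of parabolic PDEs," *IEEE Trans. Automat. Control*, vol. 62, 2017. arXiv:1507.05888.

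[2] K. A. Morris, "Design of finite-dimensional controllers for infinite-dimensional systems by approximation," *J. Math. Systems Estim. Control*, vol. 4, 1994.

[3] V. Natarajan and L. Paunonen, "Reduced-order control of parabolic systems with unbounded input and output operators," arXiv:2612.43405.

[4] R. Katz and E. Fridman, "Constructive method for finite-dimensional observer-based control of 1-D parabolic PDEs," *Automatica*, vol. 122, 2020.

[5] L. Grüne and T. Meurer, "Finite-dimensional output stabilization for a class of linear distributed parameter systems – a small-gain approach," arXiv:2104.06102.

[6] R. F. Curtain and K. Glover, "Robust stabilization of infinite dimensional systems by finite dimensional controllers," *Systems Control Lett.*, vol. 7, 1986.

[7] P. P. Khargonekar and A. Tannenbaum, "Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty," *IEEE Trans. Automat. Control*, vol. 30, 1985.

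[8] M. Vidyasagar and N. Viswanadham, "Algebraic design techniques for reliable stabilization," *IEEE Trans. Automat. Control*, vol. 27, 1982.

[9] M. C. Smith and K. P. Sondergeld, "On the order of stable compensators," *Automatica*, vol. 22, 1986.

[10] V. Blondel, *Simultaneous Stabilization of Linear Systems*. Springer, 1994.

[11] R. Tijdeman, "On the number of zeros of general exponential polynomials," *Indag. Math.*, vol. 33, 1971.

[12] B. D. Wick, "A note about stabilization in $A_{\mathbb R}(\mathbb D)$," *Math. Nachr.*, vol. 282, 2009. arXiv:math/0702003.

[13] F. Ihlenburg and I. Babuška, "Finite element solution of the Helmholtz equation with high wave number. Part I," *Comput. Math. Appl.*, vol. 30, 1995.

[14] J. A. Hempel, "The Poincaré metric on the twice punctured plane and the theorems of Landau and Schottky," *J. London Math. Soc.* (2), vol. 20, 1979.

[15] E. C. Titchmarsh, *The Theory of the Riemann Zeta-Function*, 2nd ed. Oxford University Press, 1986.

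[16] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.
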